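# A Short Proof that Single Link Search Fails on Pseudo-Independent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Wong and Cercone showed that pseudo-independent models exist on any number η ≥ 3 of variables, and that common single link search algorithms cannot learn them. The hard step is to show that the Bayesian score of K2 rejects an independent parent. Their proof covers binary variables and uses Stirling's bounds, a monotonicity analysis and exhaustive testing of small databases. We replace all of this by one application of Jensen's inequality, valid for every database size and any number of values. A counting argument gives the corresponding result for sampled data. Together with the classical parity construction, this yields a short, self-contained proof of their result.

## 1 INTRODUCTION

Many algorithms for learning belief networks change one link at a time [Herskovits 90, Spirtes 91, Cooper 92, Lam 94]. The main result of [Xiang 96] is that these algorithms fail on *pseudo-independent* (PI) models. It has two parts: such models exist (their Theorem 1), and the algorithms miss their dependency (their Section 4, ending in Propositions 4 and 5).

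A short proof of the first part is already available. Parity examples of dependent variables with independent subsets go back to Bernstein; see [Johnson 96] for general constructions and [Lee 26] for a recent use in structure learning. Our proof removes the level-by-level construction of [Xiang 96], but it is the classical argument, and we claim no improvement on that.

The difficulty is in the second part, for the K2 algorithm. Large-sample expansions of Bayesian scores [Schwarz 78] do not decide what K2 does on a database of a given size. Kayaalp and Cooper [Kayaalp 02] compare K2 with other scores on examples of independent pairs. Suzuki [Suzuki 16] studies the related requirement that a score reject extra parents which do not improve the fit, and shows that the BDeu score violates it. The only earlier proof for K2 that we know to cover all database sizes is that of [Xiang 96]. It bounds nine factorials, differentiates three auxiliary functions, evaluates the resulting bound at size 14, and tests the smaller sizes exhaustively.

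Our contribution is to reduce this step to one line. The score without the link is the mean of a random variable, and the score with the link is a product of its fractional moments. We use no lemma from [Xiang 96].

Section 2 fixes notation, and Section 3 proves existence. Section 4 treats the four algorithms, with the new argument in Section 4.4. Section 5 discusses its scope.

## 2 TERMINOLOGY

A *probabilistic domain model* (PDM) is a joint probability distribution $P$ over a finite set $N$ of variables, each with finitely many values. A *configuration* of a set of variables gives a value to each of them. For disjoint $U,V,W\subseteq N$, we write $Ind(U,W,V)$ if $P(u|v,w)=P(u|w)$ whenever $P(v,w)>0$.

A graph on $N$ is an *I-map* of $P$ if $Ind(U,W,V)$ holds whenever $W$ separates $U$ from $V$. For directed graphs, separation means d-separation [Pearl 88]. We need only that in the *empty* graph, which has no links, any two nodes are separated by the remaining ones.

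A *database* $D$ is a list of $m\ge 1$ configurations of $N$, called *cases*. For variables $X$ and $Y$, the number of cases with $X=x$ and $Y=y$ is $N_{x,y}$. These counts form a *table* with totals $N_x=\sum_y N_{x,y}$ and $N_y=\sum_x N_{x,y}$. Entropy is denoted by $H$, and mutual information by $I(X;Y)=H(X)-H(X|Y)$. The latter is zero for independent variables and positive otherwise.

## 3 PI MODELS

**Theorem 1** *Let $N$ consist of $\eta\ge3$ binary variables. Infinitely many PDMs over $N$ have both of the following properties.*

**S1** *$P(N\setminus\{Y\})=\prod_{X\ne Y}P(X)$ for every $Y\in N$.*

**S2** *$Ind(\{X\},N\setminus\{X,Y\},\{Y\})$ fails for all distinct $X,Y\in N$.*

A PDM with these properties is a *PI model*. Its variables look independent as soon as one of them is hidden, although every pair is dependent given the rest.

Proof:

Choose distinct $a,b\ge0$ with $a+b=2^{1-\eta}$. Assign $a$ to each configuration with an even number of 1s and $b$ to the others. Flipping any one variable exchanges $a$ and $b$.

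Summing out $Y$ therefore gives $a+b=2^{1-\eta}$ at every configuration of the other variables. So the total mass is 1 and $P(N\setminus\{Y\})$ is uniform, which gives S1.

Given all the other variables, $X=0$ has probability $a/(a+b)$ or $b/(a+b)$. Flipping $Y$ exchanges these two distinct numbers, which gives S2. □

Setting $a=2^{1-\eta}q$ recovers the whole family constructed in [Xiang 96]. For example, $\eta=4$ and $b=0$ give their Table 1.

Three facts about an arbitrary PI model will be used below. Its variables are pairwise independent, by S1 and $\eta\ge3$. None of them is constant, since a constant variable would violate S2. The empty graph is not an I-map of it, again by S2.

## 4 BEHAVIOR OF COMMON ALGORITHMS

As in [Xiang 96], we first set sampling error aside. It is restored for K2 in Proposition 3.

**Assumption 1** *The table of each pair of variables satisfies $N_{x,y}=m\,P(x,y)$.*

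We examine what each algorithm does with the link between two variables $X$ and $Y$ of the following kind.

**Assumption 2** *$X$ and $Y$ are independent. They have $k\ge2$ and $l\ge2$ values respectively, all of positive probability.*

Every pair in a PI model satisfies Assumption 2. The arguments for the first three algorithms are those of [Xiang 96] and are included for completeness.

### 4.1 THE KUTATO ALGORITHM

Kutato [Herskovits 90] begins with no links and accepts an arc only if it lowers the entropy of the network. Making $Y$ the first parent of $X$ lowers it by $I(X;Y)=0$, so the arc is refused. On a PI model, no first arc is ever accepted and the output is empty.

### 4.2 THE LAM-BACCHUS ALGORITHM

The algorithm of [Lam 94] tries links in decreasing order of mutual information, within a resource limit. Since $I(X;Y)=0$, the link between $X$ and $Y$ is ranked below every link joining a dependent pair. It is missing from the output whenever the resources run out before it is reached. Here, as in [Xiang 96], the conclusion depends on the resource limit.

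### 4.3 THE PC ALGORITHM

PC [Spirtes 91] begins with the complete graph and never restores a deleted link. Its first pass deletes the links between marginally independent variables, including that between $X$ and $Y$. On a PI model, this pass leaves the graph empty.

### 4.4 THE K2 ALGORITHM

K2 [Cooper 92] begins with no links. It accepts $Y$ as the first parent of $X$ only if $g(X,\{Y\})>g(X,\emptyset)$, where

$$g(X,\emptyset)=\frac{(k-1)!\,\prod_x N_x!}{(m+k-1)!},\qquad g(X,\{Y\})=\prod_y\frac{(k-1)!\,\prod_x N_{x,y}!}{(N_y+k-1)!}.\tag{1}$$

We return to the integral from which Cooper and Herskovits obtained these factorials. Let $\theta=(\theta_x)$ be uniformly distributed over the probability vectors of length $k$. Dirichlet's integral states that, for $n_x\ge0$ with sum $n$,

$$E\Big[\prod_x\theta_x^{\,n_x}\Big]=\frac{(k-1)!\,\prod_x n_x!}{(n+k-1)!}.\tag{2}$$

For binary $X$, this is the beta integral $\int_0^1t^i(1-t)^j\,dt=i!\,j!/(i+j+1)!$. With $t!=\Gamma(t+1)$, Equation (2) holds for real $n_x\ge0$, so we may allow real counts in Equation (1).

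The following is Proposition 4 of [Xiang 96], without its restriction to binary variables.

**Proposition 2** *Under Assumptions 1 and 2, $g(X,\{Y\})<g(X,\emptyset)$.*

Proof:

Put $Z=\prod_x\theta_x^{N_x}$. The assumptions give $N_{x,y}=N_x\,P(y)$. By Equation (2) and Jensen's inequality,

$$g(X,\{Y\})=\prod_yE\big[Z^{P(y)}\big]\;<\;\prod_y\big(E[Z]\big)^{P(y)}=E[Z]=g(X,\emptyset).$$

The inequality is strict because $t\mapsto t^{P(y)}$ is strictly concave for $0<P(y)<1$, and $Z$ is a continuous, nonconstant function of $\theta$. □

For example, if two binary variables show each of their four configurations once, the scores are $1/36$ with the link and $1/30$ without it.

Proposition 5 of [Xiang 96] weakens Assumption 1 to $N_{x,y}\approx m\,P(x,y)$. It does not quantify the approximation, and appeals to continuity and to large samples. We prove a precise statement for each reading. The second needs its own argument, because the tolerance in the first depends on $m$. For it we condition on the totals of the table, as in Fisher's exact test.

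**Proposition 3** *Let Assumption 2 hold.*

*(a) For each $m$ there is a $\delta>0$ such that $g(X,\{Y\})<g(X,\emptyset)$ whenever $|N_{x,y}-m\,P(x,y)|<\delta$ for all $x,y$.*

*(b) If the cases are drawn independently from $P$, then $g(X,\{Y\})<g(X,\emptyset)$ with probability tending to 1 as $m\to\infty$.*

Proof:

(a) The proof of Proposition 2 applies to the real counts $m\,P(x,y)$, and both scores are continuous in the counts.

(b) Condition on the value of $Y$ in every case and on the totals $N_x$. By independence, all $m!/\prod_xN_x!$ arrangements of the values of $X$ are equally likely. A table with the given totals thus has conditional probability

$$h=\frac{\prod_xN_x!}{m!}\;\prod_y\frac{N_y!}{\prod_xN_{x,y}!}.$$

With $c(n)=\binom{n+k-1}{k-1}$, Equation (1) becomes

$$\frac{g(X,\emptyset)}{g(X,\{Y\})}=\frac h\tau,\qquad\text{where }\ \tau=\frac{c(m)}{\prod_yc(N_y)}.$$

Call a table *bad* if this ratio is at most 1. Each bad table then has conditional probability at most $\tau$.

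Fix $0<\varepsilon\le\frac12\min_{x,y}P(x,y)$, and call a table *close* if $|N_{x,y}-m\,P(x,y)|\le\varepsilon m$ for all $x,y$. Given its totals, a table is determined by $d=(k-1)(l-1)\ge1$ entries. So at most $(2\varepsilon m+1)^d$ close tables have the given totals.

A close table has $N_y\ge m\,P(y)/2$. Since $n^{k-1}/(k-1)!\le c(n)\le(n+1)^{k-1}$, it has $\tau\le Cm^{-d}$, where $C$ depends only on $P$. Multiplying these bounds and averaging over the conditioning, we obtain

$$\Pr(\text{bad})\le C\,(2\varepsilon+1/m)^d+\Pr(\text{not close}).$$

The last term tends to 0 by the law of large numbers. Let $m\to\infty$ and then $\varepsilon\to0$. □

We can now collect the conclusions.

**Theorem 4** *Let the domain model be any PI model. Under Assumption 1, Kutato, PC and K2 return the empty graph, which is not an I-map, for every ordering of the variables. On independently sampled cases, K2 does so with probability tending to 1 as $m\to\infty$.*

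Proof:

By Section 3, every pair satisfies Assumption 2 and the empty graph is not an I-map. Sections 4.1 and 4.3 cover Kutato and PC. By Proposition 2, K2 accepts no first parent for any variable. For sampled cases, apply Proposition 3(b) to each of the finitely many ordered pairs. □

## 5 REMARKS

The statements about a single link in Section 4 hold in any PDM. They therefore apply to the independent pairs in the partial and embedded PI models of [Xiang 96]. Theorem 4 itself cannot be extended to all partial PI models. In their Table 3, $X_1$ and $X_2$ are independent, and $X_3=X_2$ with probability 0.9 or 0.8 according to the value of $X_1$. If the ordering permits, entropy search adds the arc $(X_2,X_3)$ and then $(X_1,X_3)$, and the result is an I-map.

The proof of Proposition 2 also applies later in the search. Suppose that $X$ already has a parent set $\Pi$, and that $X$ and $Y$ are independent given $\Pi$ in the frequencies of $D$. Using the non-strict Jensen inequality within each observed configuration of $\Pi$ gives $g(X,\Pi\cup\{Y\})\le g(X,\Pi)$, so K2 again refuses $Y$.

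Finally, the proof shows why K2 behaves in this way: it uses the same prior on $\theta$ with and without the link. Any fixed prior with a positive density would give the same strict inequality. The BDeu score changes its prior when a parent is added, and it can prefer a link between independent variables [Kayaalp 02].
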